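# Hardness and Approximation of Satisficing Lexicographic Inference from Error-Free Data

Claude

*Autonomous unpublished manuscript*

A satisficing lexicographic rule uses each attribute once and may pool some of its levels. Kohli and Jedidi (2007) introduced these rules and stated that a greedy algorithm finds a perfectly fitting rule whenever one exists. This paper asks how much of a perfect fit an efficient algorithm can in fact recover. It shows that: (i) deciding whether a perfect fit exists is NP-complete, even for rankings over attributes with at most three levels; (ii) enumerating the $m!$ orders of $m$ attributes settles the question, and with unrestricted numbers of levels the factor $m!$ cannot be reduced to $2^{o(m\log m)}$ under the Exponential Time Hypothesis; and (iii) for paired comparisons over ordered attributes with a certain constant number of levels, it is NP-hard to find a rule whose Kendall's tau exceeds any fixed positive number, even when some rule has a tau of one. For nominal attributes, the last result holds if the number of levels may depend on the target value of tau. This qualification is necessary: with at most $L$ nominal levels and error-free data, a tau of $e^{-O(L)}$ can be reached in polynomial time. A perfect fit becomes easy to find if the fitted rule may visit each attribute $L-1$ times.

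*Key words:* lexicographic preferences; satisficing; noncompensatory preference models; greedy algorithm; approximation algorithms; conjoint analysis

## 1. Introduction

A consumer who compares products one attribute at a time need not distinguish every level of every attribute. A laptop buyer might look first at memory, rejecting the smallest size but regarding the two larger sizes as equally good, and then break ties by brand. Kohli and Jedidi (2007) call this a *satisficing* lexicographic rule. It was the model most often assigned to the subjects in their study. They also consider *binary-satisficing* rules, in which the pooled levels of different attributes may be interleaved.

For standard lexicographic rules, the difficulty of inference comes from response error. Schmitt and Martignon (2006) show that finding the best-fitting rule is NP-hard, and Kohli et al. (2019) develop randomized algorithms for this problem. Without error, a greedy method like that of Rivest (1987) for decision lists finds a perfect fit. Versions of this result appear in Schmitt and Martignon (2006), Kohli and Jedidi (2007), Booth et al. (2010), and Wilson (2014). Yee et al. (2007) explain it by showing that the consistent partial orderings form a greedoid.

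Kohli and Jedidi prove the result for standard rules (their Theorem 2) and state that it carries over to their satisficing variants. Pooling would then add nothing to the difficulty of error-free inference. We ask whether this is so: *if a consumer follows a satisficing rule without making any errors, how well can an efficient algorithm fit such a rule to the consumer's answers?*

We find that the stated extension is false, and that in the worst case essentially none of the fit can be recovered. For paired comparisons over ordered attributes with a constant number of levels, it is NP-hard to distinguish data that a satisficing rule fits perfectly from data on which no such rule does appreciably better than chance. We also give algorithms that delimit this result. They show that ordered and nominal attributes behave differently, and that the source of the difficulty is the requirement to use each attribute only once.

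The closest earlier results concern other extensions of lexicographic rules. Booth et al. (2010) show that exact fitting is NP-complete for one class of rules in which the importance of an attribute depends on the levels of others. Wilson et al. (2015) obtain hardness of exact inference when equally important criteria can be combined. These results do not concern the pooling of levels, and they do not address approximate fit. In learning theory, Khot and Saket (2008) prove a gap between perfect and chance-level fit for two-term disjunctive normal forms. To our knowledge, no such gap was known for a lexicographic preference model with error-free data.

**Organization of the Paper.** Section 2 defines the rules and the measures of fit. Sections 3 and 4 examine exact and approximate inference. Section 5 describes rules that revisit attributes and uses them to obtain guarantees for satisficing rules. Section 6 concludes. The proofs are in the appendix.

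## 2. Rules and Measures of Fit

There are $m$ attributes. Attribute $k$ has levels $0,\dots,n_k-1$, where $2\le n_k\le L$. A profile $\mathbf x=(x_1,\dots,x_m)$ specifies one level of each attribute. The data are a list $\Omega$ of pairs $(\mathbf x,\mathbf y)$, in which the *winner* $\mathbf x$ is preferred to the *loser* $\mathbf y$. A *ranking* is the list of all pairs implied by a strict ordering of some given set of profiles.

A *step* $(k,f)$ consists of an attribute $k$ and a function $f$ assigning a score to each of its levels. The step *separates* two levels if their scores differ. A *rule* is a finite sequence of steps. It *decides* $(\mathbf x,\mathbf y)$ at the first step $(k,f)$ that separates $x_k$ from $y_k$. The decision is correct if $f(x_k)>f(y_k)$, and is a reversal otherwise. A rule *reproduces* $\Omega$ if it decides every pair correctly.

**Classes of Rules.** We consider three classes.

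- An *$r$-visit rule* has at most $r$ steps for each attribute.
- A *satisficing rule* is a one-visit rule. Levels with equal scores are pooled.
- In a *binary-satisficing rule*, each score function is the indicator of a set of levels, and the sets used for any one attribute are disjoint.

Every satisficing rule is equivalent to a binary-satisficing rule: replace each step by the indicators of its pooled classes, best class first.

A rule is *monotone* if all its score functions are nondecreasing. We speak of *ordered* attributes when only monotone rules are admitted, and of *nominal* attributes when the scores are unrestricted.

**Fit.** Let $d$ be the fraction of pairs that a rule decides, and let the *hit rate* $h$ be the fraction that it decides correctly. Kendall's tau is the fraction of correct decisions less the fraction of reversals:
$$\tau=2h-d. \tag{1}$$
Thus $\tau=1$ means that the rule reproduces the data, and tossing a coin gives an expected tau of zero.

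Kohli and Jedidi count only reversals, and they require at least two pooled classes on every attribute. Our hardness results for exact fit and for tau also hold under this convention. Add a two-level attribute, and replace each pair by two copies that differ on it in opposite directions. A rule that separates the new levels decides every pair. Its tau equals the tau, on the original data, of the steps that come before the new levels are separated.

## 3. Exact Inference

The greedy algorithm of Kohli and Jedidi repeatedly selects an attribute and a pooling with the fewest reversals, breaking ties arbitrarily. Consider the following ranking over brand, memory, and color:
$$(A,2,\text{black})\succ(A,1,\text{silver})\succ(B,2,\text{silver})\succ(B,1,\text{black})\succ(B,0,\text{black}).$$
Brand followed by memory reproduces it. However, memory with levels 1 and 2 pooled also causes no reversal, and may be selected first. After that choice, only color distinguishes the first profile from the second, and the third from the fourth. These two comparisons require opposite color preferences, so the ranking can no longer be reproduced. The same example applies to binary-satisficing rules.

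Using an attribute early forfeits distinctions that would have been safe to make later. One might hope to avoid this by a better way of breaking ties. The next theorem shows that no efficient repair exists unless P = NP.

**THEOREM 1.** *For attributes with at most three levels, it is NP-hard to distinguish rankings reproduced by a monotone satisficing rule from rankings reproduced by no binary-satisficing rule. In particular, deciding whether a ranking can be reproduced is NP-complete for monotone satisficing, satisficing, and binary-satisficing rules.*

Three is the smallest possible number of levels. Pooling a two-level attribute amounts to ignoring it, and the standard greedy algorithm then applies.

**Enumeration of Attribute Orders.** Call an order of the attributes *feasible* if $\Omega$ is reproduced by a satisficing rule that takes the attributes in that order. Constant score functions are allowed. Without pooling, the feasible orders have a greedoid structure. With pooling, they can form an arbitrary set.

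**THEOREM 2.** *Let the numbers of levels be unrestricted. The following hold for ordered attributes and for nominal attributes.*

*(a) Feasibility of a given order can be tested in polynomial time. A satisficing rule reproducing $\Omega$, if one exists, can therefore be found in time $m!$ times a polynomial in the input size.*

*(b) For $m\ge2$, every set of attribute orders is the set of feasible orders for some $\Omega$.*

*(c) Under the Exponential Time Hypothesis, no algorithm decides whether a satisficing rule reproduces $\Omega$ in time $2^{o(m\log m)}$ times a polynomial in the input size.*

The Exponential Time Hypothesis (Impagliazzo and Paturi 2001) implies that 3SAT with $n$ variables cannot be solved in time $2^{o(n)}$. Part (a) gives a practical test for small designs, since five attributes have only 120 orders. Part (c) rules out, in general, a dynamic program over subsets of attributes like the one that Yee et al. (2007) use over subsets of aspects.

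## 4. Approximate Inference

Theorem 1 leaves open the possibility of efficiently finding a rule with, say, $\tau\ge0.9$. Our main result excludes this for paired comparisons, even if the fitted rule may visit each attribute several times.

**THEOREM 3.** *There is an absolute constant $K$ with the following property. Fix $\delta\in(0,1/2]$, $\varepsilon\in(0,1)$, and an integer $r\ge1$, with $\delta+\varepsilon<1$. Consider paired comparisons over attributes with at most $(r/\delta)^K$ levels.*

*(a) It is NP-hard to distinguish data reproduced by a monotone satisficing rule from data on which every monotone $r$-visit rule has*
$$h\le\delta d+\varepsilon. \tag{2}$$

*(b) It is NP-hard to distinguish data reproduced by a satisficing rule from data on which every $r$-visit rule and every binary-satisficing rule has*
$$\tau\le\delta+\varepsilon. \tag{3}$$

The number of levels does not depend on $\varepsilon$. With $r=1$ and $\delta=1/2$, conditions (1) and (2) give $\tau\le2\varepsilon$. We obtain the following consequence.

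**COROLLARY.** *Suppose P $\ne$ NP. There is a constant $L_0$ such that, for every $\varepsilon>0$, no polynomial-time algorithm always returns a monotone satisficing rule with $\tau>\varepsilon$ when it is given paired comparisons, over attributes with at most $L_0$ levels, that some monotone satisficing rule reproduces.*

The proof of Theorem 3 starts from a constraint satisfaction problem in which each variable must receive one of $R$ labels. It uses two devices.

The first device makes a rule choose labels. A variable is represented by a block of attributes, and each label prescribes a different order for the block. These orders have no long common subsequence, so a rule that visits each attribute only a few times can follow only a few of them. Pooling allows the intended rule to ignore the comparisons that concern the labels it has not chosen.

The second device makes inconsistent choices unprofitable. Each pair contains a few genuine differences, which favor the winner, and many decoy differences, which do not. A rule based on a labeling that satisfies all the constraints meets a genuine difference before any decoy. If no labeling satisfies many constraints, then any rule that often notices a genuine difference must, much more often, notice a decoy first.

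## 5. Rules That Revisit Attributes

The failure in §3 disappears if memory can be used coarsely at first and more finely later. We now describe an algorithm that allows this.

For a list $\Omega'$ of pairs, let $D_k(\Omega')$ be the directed graph on the levels of attribute $k$ with an arc $x_k\to y_k$ for each $(\mathbf x,\mathbf y)\in\Omega'$. For ordered attributes, add all arcs $a\to a-1$. Every level counts as reachable from itself.

*Initialization step.* Begin with the empty rule and $\Omega'=\Omega$.

*Recursion step.* Find an attribute $k$ and a pair $(\mathbf x,\mathbf y)\in\Omega'$ such that $x_k$ is not reachable from $y_k$ in $D_k(\Omega')$. Let $Q$ be the set of levels reachable from $y_k$. Append a step for attribute $k$ with score 0 on $Q$ and 1 elsewhere. Remove the pairs that it decides from $\Omega'$.

*Termination step.* Stop when no such attribute and pair exist.

**THEOREM 4.** *If some rule reproduces $\Omega$, then this algorithm finds, in polynomial time, an $(L-1)$-visit rule that reproduces $\Omega$. For ordered attributes, the same holds with both rules required to be monotone.*

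This is Rivest's (1987) argument, applied to a class for which it is valid. The output has binary scores, so it is represented by the additive utility function $\sum_t2^{-t}f_t(x_{k_t})$, where $(k_t,f_t)$ is step $t$ (Kohli and Jedidi 2007, Theorem 1). Thus $L-1$ visits make a perfect fit easy to find. By Theorem 3, a number of visits equal to a small power of $L$ does not make even a weak fit easy to find.

**Returning to One Visit.** The output can be converted into a satisficing rule that keeps part of the fit.

**THEOREM 5.** *Let every attribute have at most $L$ levels.*

*(a) If some monotone rule reproduces $\Omega$, then a monotone satisficing rule with $h\ge1/(L-1)$ can be found in polynomial time.*

*(b) If the attributes are nominal and some rule reproduces $\Omega$, then a satisficing rule with $\tau\ge e^{-cL}$ can be found in polynomial time, where $c$ is an absolute constant.*

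Neither bound depends on the number of attributes or comparisons. By Theorems 3(a) and 5(a), the best hit rate that can be guaranteed efficiently for error-free data over ordered attributes is $L^{-\Theta(1)}$ as $L$ grows, unless P = NP.

Part (b) shows that the corollary has no counterpart for nominal attributes with a fixed number of levels. The reason is that a nominal rule with negative tau can be reversed. We construct a family of random satisficing rules whose expected tau is a polynomial with bounded coefficients and constant term one. Such a polynomial cannot be uniformly tiny near one (Borwein et al. 1999). Related analytic arguments have been used to recover data from erasures and deletions (Moitra and Saks 2013, De et al. 2017).

## 6. Conclusion

Pooling attribute levels changes the nature of lexicographic inference. Exact inference of a satisficing rule is NP-hard with three levels per attribute. With more levels and paired comparisons, so is finding a rule that does appreciably better than chance, although the data contain no error. An imperfect fit from a greedy procedure is therefore not by itself evidence that a respondent erred or used another kind of rule. Exact fit can be tested by Theorem 2(a) in small designs, and Theorem 4 provides a tractable larger model in large ones.

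These are worst-case results, and we have not reanalyzed any consumer data. Three questions remain open. The first is the smallest value of $L_0$ in the corollary; our proof gives a large constant. The second is the best efficient guarantee on tau for nominal attributes, which lies between $e^{-O(L)}$ and $L^{-\Omega(1)}$ unless P = NP. The third is whether rankings admit better approximations than general paired comparisons.

## Appendix. Proofs of the Theorems

We describe a pair by entries $k:a/b$, meaning that the winner has level $a$ and the loser has level $b$ on attribute $k$. Attributes that are not listed have level 0 in both profiles.

### Proof of Theorem 1

Given a 3SAT formula, introduce an attribute with levels $0,1,2$ for each literal $z$, and an attribute $g$ with levels $0,1$. (Wilson et al. (2015) also use a criterion for each literal and a further criterion that opposes every clause.) Form the following pairs:

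1. for each variable, with literals $z$ and $\bar z$, the pair $[z:2/1,\ \bar z:2/1]$;
2. for each literal $z$, the pair $[z:1/2,\ g:1/0]$;
3. for each clause, the pair with $g:0/1$ and with $z:1/0$ for every literal $z$ in the clause.

Suppose the formula is satisfiable. Take the true literals first, each with levels 1 and 2 pooled above level 0. Take $g$ next, with level 1 preferred. Take the false literals last, with strictly increasing scores. The true literals decide all pairs of type 3 and no others. Attribute $g$ then decides the pairs of type 2, and the false literals decide those of type 1. All decisions are correct, and the rule is monotone and satisficing.

Conversely, suppose a binary-satisficing rule reproduces the pairs. Let $t(k,a)$ be the number of the step whose set contains level $a$ of attribute $k$, or $\infty$ if there is none. By the pairs of type 1, each variable has a literal $z$ with $t(z,2)<t(z,1)$. Declare one such literal false and its complement true.

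A false literal $z$ would reverse its pair of type 2 at step $t(z,2)$, so $g$ must decide that pair earlier. Hence
$$t(g,1)<t(g,0)\qquad\text{and}\qquad t(g,1)<t(z,2)<t(z,1).$$
By the first inequality, $g$ would reverse any pair of type 3 still undecided at step $t(g,1)$. Each clause therefore contains a literal $z'$ with $t(z',1)<t(g,1)$. By the second inequality, $z'$ is not false. The formula is thus satisfied.

To obtain a ranking, number the pairs $0,\dots,P-1$ and add $\lceil\log_2P\rceil$ two-level attributes. Give both members of pair $p$ the binary digits of $p$ on these attributes. Rank the $2P$ profiles by decreasing $p$, with each winner immediately above its loser. A monotone satisficing rule for the pairs extends to the ranking if the digits are placed first. Conversely, the digits never decide an original pair, so a binary-satisficing rule for the ranking gives one for the pairs. Membership in NP is immediate, because scores can be taken from $\{0,1,2\}$. $\square$

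### Proof of Theorem 2

**(a)** A step $(k,f)$ is admissible and reverses no pair of $\Omega'$ if, and only if, $f$ is nonincreasing along the arcs of $D_k(\Omega')$. Every such $f$ is constant on strongly connected components. A topological ordering of the components gives such an $f$ with different scores on different components. Call this the *finest* step. It decides every pair of $\Omega'$ that any admissible, reversal-free step on attribute $k$ decides.

Process the attributes in the given order, each time applying the finest step to the undecided pairs. Suppose some rule with this order reproduces $\Omega$. Assume inductively that our undecided pairs are among those of that rule. Its next step then reverses none of our undecided pairs, so our step decides every one of them that its step decides. The inclusion persists, and our rule reproduces $\Omega$.

**(b)** An *order clause* is a set of statements "$i$ before $k$," with $i\ne k$. An order satisfies the clause if at least one statement is true. Given clauses $C_1,\dots,C_q$, we construct data whose feasible orders are exactly the orders satisfying all of them.

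Give every attribute the levels $0,\dots,q+1$. Let $K_j$ be the set of attributes $k$ for which $C_j$ contains some statement "$i$ before $k$." For each $j$, form:

1. the pair with $k:j/(j-1)$ for every $k\in K_j$;
2. for each $k\in K_j$, the pair with $k:(j-1)/j$, and with $i:(q+1)/q$ for every statement "$i$ before $k$" in $C_j$.

Suppose a satisficing rule reproduces these pairs. By the pair of type 1, some $k\in K_j$ scores level $j$ above level $j-1$. This attribute would reverse its pair of type 2. One of the attributes $i$ in that pair must therefore precede it, and so $C_j$ is satisfied.

Conversely, take an order satisfying all the clauses. Let the score of attribute $k$ rise from level $q$ to level $q+1$. For $1\le j\le q$, let it rise from level $j-1$ to level $j$ if $C_j$ contains a true statement "$i$ before $k$," and stay constant otherwise. Each pair of type 1 is then decided correctly. In a pair of type 2, attribute $k$ either does not separate its two levels or is preceded by an attribute that favors the winner. These pairs are also decided correctly, and the rule is monotone.

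The clause $\{k_{j+1}\text{ before }k_j: 1\le j<m\}$ excludes the order $k_1,\dots,k_m$ and no other. Using one such clause for each unwanted order proves (b). If no order is unwanted, use the clause {1 before 2, 2 before 1}.

**(c)** We encode values by positions, as is done for permutation constraints by Kim and Gonçalves (2013). Take a 3SAT formula with $n$ variables. Divide the variables into groups of size $\beta=\lceil(\log_2n)/2\rceil$, padding the last group. Introduce one attribute for each group, and marker attributes $g_1,\dots,g_{2^\beta-1}$. Use one-statement clauses to keep the markers in order.

The number of markers preceding a group's attribute $k$ encodes an assignment to the group. The condition that this number differs from $j$ is the clause $\{k\text{ before }g_j,\ g_{j+1}\text{ before }k\}$, where statements about nonexistent markers are omitted. For each clause of the formula, and each of the at most $2^{3\beta}$ assignments to its groups that falsify it, form the union of the corresponding order clauses.

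The resulting order clauses are satisfiable exactly when the formula is. Part (b) turns them into data of size polynomial in $n$, with $m=O(n/\log n)$. An algorithm as in (c) would thus solve 3SAT in time $2^{o(n)}$. $\square$

### Proof of Theorem 3

A *game* $G$ consists of finite sets $U$ and $V$, label sets $A$ and $[R]=\{1,\dots,R\}$, and a list of *edges* $(v,\pi)$ for each $u\in U$, where $v\in V$ and $\pi:[R]\to A$. All the lists have the same length. Expectations refer to a uniform $u$ and a uniform edge from its list. A labeling $\alpha(u)\in A$, $\ell(v)\in[R]$ *satisfies* an edge at $u$ if $\pi(\ell(v))=\alpha(u)$. The game is *satisfiable* if some labeling satisfies every edge.

For $p:V\times[R]\to[0,\infty)$, define
$$\bar p(v)=\sum_\ell p(v,\ell),\qquad (Gp)(u,\alpha)=E\Big[\sum_{\ell:\pi(\ell)=\alpha}p(v,\ell)\,\Big|\,u\Big],\qquad \|Gp\|^2=E\sum_\alpha(Gp)(u,\alpha)^2.$$
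Call $G$ *$\gamma$-sound* if $\|Gp\|^2\le\gamma E\bar p^{\,2}$ for all such $p$.

This notion and its behavior under products come from Dinur and Steurer (2014), and the use of tuples below is akin to the fortification of Moshkovitz (2014). We include a proof of the form that we need.

**LEMMA.** *For every fixed $\gamma\in(0,1/2]$, it is NP-hard to distinguish satisfiable games from $\gamma$-sound games, with $|A|,R\le\gamma^{-O(1)}$.*

**PROOF.** We use the label cover theorem (Arora et al. 1998, Raz 1998; see Feige 1998 for the regular form). It states that, for label sets of some constant size, it is NP-hard to distinguish satisfiable games from games in which no labeling satisfies more than $1/128$ of the edges.

Given such a game $G_0$, form a game $G$ in which the elements of $V$, and their labels, are replaced by 16-tuples. To choose a new edge at $u$, choose an old edge $(v,\pi)$ at $u$ and a uniform position $j$. Put $v$ in position $j$, and fill the other positions independently from the distribution that a random edge induces on $V$. The new map applies $\pi$ to the $j$th label. This construction has polynomial size and preserves satisfiability.

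Suppose no labeling of $G_0$ satisfies more than $1/128$ of the edges. We derive two bounds.

First, suppose $\bar p\le1$. Average $p$ over the position and the other 15 elements of the tuple, and sum over their labels. This gives $p_0$ with $\bar p_0\le1$ and $Gp=G_0p_0$. Label $G_0$ independently at random, giving $v$ the label $\ell$ with probability at least $p_0(v,\ell)$, and $u$ the label $\alpha$ with probability at least $(Gp)(u,\alpha)$. The expected fraction of satisfied edges is at least $\|Gp\|^2$. Hence $\|Gp\|^2\le1/128$.

Second, for every $p\ge0$,
$$\|Gp\|^2\le E\big(E[\bar p\mid u]^2\big)\le\frac1{16}\sum_{j=1}^{16}E\big(E[\bar p\mid v_j]^2\big)\le(E\bar p)^2+\frac{E\bar p^{\,2}}{16}.$$
The middle inequality is Jensen's. The last holds because $v_1,\dots,v_{16}$ are independent, so the variances of the $E[\bar p\mid v_j]$ sum to at most the variance of $\bar p$.

Now let $E\bar p^{\,2}=1$. Write $p=p_1+p_2$, where $p_1$ is the restriction of $p$ to the tuples with $\bar p\le4$. Then $E\bar p_2\le1/4$. Applying the first bound to $p_1/4$ and the second to $p_2$ gives
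$$\|Gp\|^2\le2\cdot\frac{16}{128}+2\Big(\frac1{16}+\frac1{16}\Big)=\frac12.$$
Thus $G$ is $1/2$-sound.

Finally, the product of two games has pairs of elements, pairs of labels, and pairs of edges. Products of satisfiable games are satisfiable. Let $G$ be $\gamma_1$-sound, let $H$ be $\gamma_2$-sound, and let $p(v,\ell;v',\ell')\ge0$. Put $p_v=\sum_\ell p(v,\ell;\cdot)$. For each $(u',\alpha')$, apply the soundness of $G$ to the function $(v,\ell)\mapsto(Hp(v,\ell;\cdot))(u',\alpha')$. Summing over $\alpha'$ and averaging over $u'$ gives
$$\|(G\otimes H)p\|^2\le\gamma_1E_v\|Hp_v\|^2\le\gamma_1\gamma_2E\bar p^{\,2}.$$
The product of $\lceil\log_2(1/\gamma)\rceil$ copies of $G$ proves the lemma. $\square$

We prove the theorem in six parts.

**(1) Parameters and attributes.** Set
$$\rho=r+1,\qquad\gamma=\frac{\delta^2}{4\rho(2\rho+1)},$$
and take a game from the lemma. Let $S=\lceil4|A|/\varepsilon\rceil$ and $M=\lceil4S(|A|R)^2/\varepsilon\rceil$.

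Choose $N$ and linear orders $<_1,\dots,<_R$ of $[N]$ such that no two of them agree on a subset with more than $N/R^2$ elements. Random orders have this property for large $N$. Indeed, two of them agree on some subset of size $j=\lceil N/R^2\rceil$ with probability at most $2^N/j!$, which tends to zero. All of $R$, $|A|$, $S$, $M$, and $N$ are constants.

For each $v\in V$ and each *stage* $s\in[S]$, create $M$ *blocks* of $N$ attributes. Each block carries the orders $<_1,\dots,<_R$. Every attribute has levels $0,\dots,R$, and $R+1\le(r/\delta)^K$ for a suitable absolute $K$.

For $\ell\in[R]$, define *contrast* $\ell$ to be the ordered pair of levels $(\ell,\ell-1)$ in the proof of (a), and $(0,\ell)$ in the proof of (b). In both cases, some score function favors the first level of contrast $\ell$ and separates no other contrast. For (a), use the indicator of the levels at least $\ell$, which is nondecreasing. For (b), use the indicator of the levels other than $\ell$.

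**(2) The comparisons.** A *probe* consists of a block, a label $\ell$, and an attribute $i$ of the block, called its *head*. The probe places contrast $\ell$ on $i$ and on every attribute $j>_\ell i$ of the block.

A random *bundle* for $(u,\alpha,s)$ is a set of probes drawn as follows. Choose a uniform edge $(v,\pi)$ at $u$. For each $\ell$ with $\pi(\ell)=\alpha$, independently choose one of the $M$ blocks for $(v,s)$ and a head in it, both uniformly. Include the resulting probe with label $\ell$.

A random *pattern* is drawn as follows. Choose $u$ uniformly. Independently for each $\alpha\in A$, choose a uniform stage $s_\alpha$, and draw independent bundles for $(u,\alpha,s)$, $s=s_\alpha,\dots,S$. The bundle at stage $s_\alpha$ is the *leading* bundle of $\alpha$. The heads of the probes in leading bundles are *genuine*. All other attributes that receive a contrast are *decoys*.

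A *collision* occurs if two probes use the same block. Each stage has at most $|A|R$ probes, so a collision has probability at most $S(|A|R)^2/M\le\varepsilon/4$.

A pattern without a collision defines a pair of profiles.

- On a genuine attribute, the winner has the first level of the contrast and the loser has the second.
- On a decoy, this assignment is reversed for (a). For (b), it is determined by an independent fair coin.
- On every other attribute, both profiles have level 0.

The experiment makes a constant number of uniform choices, each from a set of polynomial size. We make all potentially needed choices whether or not they are used, so that the outcomes are equally likely. Let $\Omega$ contain one pair for each outcome without a collision. It can be listed in polynomial time.

**(3) Satisfiable games.** Take a labeling that satisfies every edge. Order the attributes by stage, then by block, and within a block for $(v,s)$ by $<_{\ell(v)}$. Give each attribute of such a block the score function that separates only contrast $\ell(v)$.

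This satisficing rule responds to a probe only if the probe's label is $\ell(v)$. Every bundle for $\alpha(u)$ contains exactly one such probe, and the other bundles contain none. The earliest of these probes belongs to the leading bundle, and its first attribute is its head. The pair is therefore decided correctly, at a genuine attribute. The rule reproduces $\Omega$, and in case (a) it is monotone.

**(4) A rule can follow few labels.** From now on, let the game be $\gamma$-sound. Fix an $r$-visit rule or, in case (b), a binary-satisficing rule. Let $t(i,\ell)$ be the number of the first step that separates contrast $\ell$ on attribute $i$, or $\infty$ if there is none. Call $(i,\ell)$ *positive* if this step exists and favors the first level.

For each attribute $i$, the positive pairs $(i,\ell)$ use at most $r$ distinct steps. This is clear for an $r$-visit rule. For a binary-satisficing rule in case (b), the set used in such a step must contain level 0, and there is at most one such step.

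Call $i$ *good* for $\ell$ if $(i,\ell)$ is positive and $t(i,\ell)<t(j,\ell)$ for all $j>_\ell i$ in its block. Fix a block. Let $W_\ell$ be the set of its attributes that are good for $\ell$, and put $I_\ell=\{t(i,\ell):i\in W_\ell\}$. Each step belongs to one attribute, so $|I_\ell|=|W_\ell|$. Also, $|\bigcup_\ell I_\ell|\le rN$.

For $\ell\ne\ell'$, consider the attributes to which the steps in $I_\ell\cap I_{\ell'}$ belong. On these attributes, both $<_\ell$ and $<_{\ell'}$ agree with the order of those steps. Hence $|I_\ell\cap I_{\ell'}|\le N/R^2$, and
$$\sum_\ell|W_\ell|\le\Big|\bigcup_\ell I_\ell\Big|+\sum_{\ell<\ell'}|I_\ell\cap I_{\ell'}|\le\rho N.$$

Let $p_s(v,\ell)$ be the average of $|W_\ell|/N$ over the blocks for $(v,s)$, and let $w_s=Gp_s$. Then $w_s(u,\alpha)$ is the expected number of good heads in a bundle for $(u,\alpha,s)$, where a head is good if it is good for the label of its probe. We have shown that $\bar p_s\le\rho$. Soundness therefore gives
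$$E\sum_\alpha w_s(u,\alpha)^2\le\gamma\rho\,E\bar p_s=\gamma\rho\,E\sum_\alpha w_s(u,\alpha). \tag{A1}$$

**(5) Genuine attributes rarely come first.** In this part, probabilities refer to all patterns, including those with collisions. The *time* of a probe with label $\ell$ is the least $t(j,\ell)$ over the attributes on which it places a contrast. Define two events:

- $\mathcal D$: some probe has a finite time.
- $\mathcal G$: some probe in a leading bundle has a good head, and its time is less than the time of every probe outside the leading bundles.

We claim that
$$\Pr(\mathcal G)\le\delta\Pr(\mathcal D)+|A|/S. \tag{A2}$$
Call a bundle for $(u,\alpha,s)$ *heavy* if $w_s(u,\alpha)>\delta/2$, and *light* otherwise. We bound their contributions separately.

*Heavy bundles.* Let $Y_\alpha$ be the number of good heads in the leading bundle of $\alpha$, and let $Y=\sum_\alpha Y_\alpha$. By (A1), the probability that some heavy leading bundle has a good head is at most
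$$\frac2\delta\cdot\frac1S\sum_sE\sum_\alpha w_s(u,\alpha)^2\le\frac{2\gamma\rho}{\delta}EY. \tag{A3}$$

Given $u$, the $Y_\alpha$ are independent and $E[Y\mid u]\le\rho$. Given also the stage and edge of its bundle, $Y_\alpha$ is a sum of independent indicators with total mean at most $\rho$. Thus $E[Y_\alpha(Y_\alpha-1)\mid u]\le\rho E[Y_\alpha\mid u]$. Together these facts give $EY^2\le(2\rho+1)EY$.

The Cauchy–Schwarz inequality now yields
$$EY\le(2\rho+1)\Pr(Y>0)\le(2\rho+1)\Pr(\mathcal D).$$
By the choice of $\gamma$, the bound in (A3) is at most $(\delta/2)\Pr(\mathcal D)$.

*Light bundles.* Condition on $u$. Let $T_\alpha$ be the least time of a probe in the nonleading bundles of $\alpha$, where the minimum of an empty set is $\infty$. Fix $\alpha$ and a threshold $\theta\le\infty$. Let $q_s$ be the probability that a bundle for $(u,\alpha,s)$ contains a probe with time less than $\theta$, and put $Z_s=\prod_{s'>s}(1-q_{s'})$. Then
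$$\frac1S\sum_s(1-Z_s)=\Pr(T_\alpha<\theta\mid u),\qquad\sum_sq_sZ_s=\sum_s(Z_s-Z_{s-1})\le1.$$
The probability that the leading bundle of $\alpha$ is light, and contains a probe with a good head and time less than $\theta$, is therefore at most
$$\frac1S\sum_s\min\Big\{\frac\delta2,q_s\Big\}\le\frac1S\sum_s\Big[\frac\delta2(1-Z_s)+q_sZ_s\Big]\le\frac\delta2\Pr(T_\alpha<\theta\mid u)+\frac1S.$$

Apply this bound with $\theta=\min_{\alpha'\ne\alpha}T_{\alpha'}$. Given $u$, this threshold is independent of all the choices made for $\alpha$. The events $\{T_\alpha<\min_{\alpha'\ne\alpha}T_{\alpha'}\}$, for $\alpha\in A$, are disjoint, and each implies $\mathcal D$. Summing over $\alpha$ and averaging over $u$, light bundles contribute at most $(\delta/2)\Pr(\mathcal D)+|A|/S$ to $\Pr(\mathcal G)$. This proves (A2).

**(6) The fit of the rule.** In a pattern without a collision, the rule decides the pair exactly when $\mathcal D$ occurs. If it decides the pair correctly at a genuine attribute, then $\mathcal G$ occurs. Let $\kappa\le\varepsilon/4$ be the probability of a collision. Then $\Pr(\mathcal D)\le(1-\kappa)d+\kappa$. By (A2), the fraction of $\Omega$ decided correctly at a genuine attribute is at most
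$$\frac{\Pr(\mathcal G)}{1-\kappa}\le\delta d+\frac{\kappa+|A|/S}{1-\kappa}\le\delta d+\varepsilon.$$

In case (a), a monotone rule reverses every pair that it decides at a decoy. This proves (2).

In case (b), the deciding step depends on the pattern but not on the coins. Decisions made at decoys are therefore correct exactly as often as they are reversed, and contribute zero to tau. Hence $\tau\le\delta d+\varepsilon$, which proves (3). $\square$

### Proof of Theorem 4

No arc leaves $Q$, so an appended step reverses no undecided pair. It decides the selected pair. For ordered attributes, $Q$ is closed downward, so the step is nondecreasing.

Suppose $\Omega'$ is not empty. Take an admissible rule that reproduces $\Omega$, and consider its first step $(k,f)$ that decides some pair $(\mathbf x,\mathbf y)\in\Omega'$. This step reverses no pair of $\Omega'$, so $f$ is nonincreasing along the arcs of $D_k(\Omega')$. Because $f(x_k)>f(y_k)$, level $x_k$ is not reachable from $y_k$. The algorithm can therefore continue until $\Omega'$ is empty.

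Say that two levels of an attribute are in the same *class* if no step so far has separated them. Before each step, $x_k$ and $y_k$ are in the same class, and afterward they are not. Each visit thus increases the number of classes, so attribute $k$ is visited at most $n_k-1$ times. $\square$

### Proof of Theorem 5

Begin with the rule from Theorem 4. In both parts, each attribute independently keeps at most one of its visits, and the kept steps remain in their original order.

Independence allows the expected hit rate and tau to be computed in polynomial time, also after the choices for some attributes have been fixed. We can therefore fix the choices one attribute at a time without decreasing the expectation or, if we prefer, without increasing it.

**(a)** Let each visited attribute keep one visit uniformly at random. The step that decides a given pair is kept with probability at least $1/(L-1)$, and no earlier step distinguishes the two profiles. The expected hit rate is thus at least $1/(L-1)$.

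**(b)** For nominal attributes, every arc of $D_k(\Omega')$ joins levels in the same class. Each set $Q$ is therefore a proper subset of a single class $C$. Define two versions of the corresponding visit:

- The *sharp* version scores 0 on $Q$, 1 on $C\setminus Q$, and 2 outside $C$.
- The *blurred* version scores 0 on $C$ and 2 outside $C$.

Let $z\in[1-1/L,1]$. Each attribute selects any given visit in its sharp version with probability $1-z$, and in its blurred version with probability $z/(L-1)-(1-z)\ge0$. These probabilities sum to at most $z$. With the remaining probability, the attribute is omitted. Let $F(z)$ be the expected tau of the resulting satisficing rule.

Fix a pair $(\mathbf x,\mathbf y)$. If the original rule never separates $x_k$ from $y_k$, then neither version of any visit to $k$ does so. Otherwise, call the first visit that separates them *critical*. There are three cases for a visit to $k$.

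- Before the critical visit, neither version separates the two levels.
- At the critical visit, the sharp version compares them as the original step does, and the blurred version does not separate them.
- After the critical visit, they are not both in $C$, so the two versions compare them identically.

The response of attribute $k$ to this pair, meaning the time and direction of any separation, therefore has the following distribution. With probability $1-z$, it is the original response at the critical visit. With probability $z$, it is drawn from a distribution that does not depend on $z$. That distribution puts mass $1/(L-1)$ on each later visit whose versions separate the two levels, and the remaining mass on no response.

List the $n\le m$ attributes that have a critical visit, in the order of these visits. Score the pair $1$, $-1$, or $0$ according as it is decided correctly, reversed, or undecided. The $j$th attribute is the first in the list to give its critical response with probability $(1-z)z^{j-1}$. In that event, the attributes after it in the list cannot affect the decision. The conditional expected score is thus a number $e_j\in[-1,1]$ that does not depend on $z$. Define $e_{n+1}$ likewise for the event that no critical response occurs.

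We have $e_1=1$, because the original rule decides the pair correctly. The expected score of the pair is
$$\sum_{j=1}^n(1-z)z^{j-1}e_j+z^ne_{n+1}=1+\sum_{j=1}^n(e_{j+1}-e_j)z^j.$$
Averaging over pairs shows that $F$ is a polynomial of degree at most $m$, with constant term 1 and coefficients in $[-2,2]$.

We now use a result of Borwein et al. (1999, Theorem 5.1). There are absolute constants $c_1,c_2>0$ such that every polynomial $g$ with coefficients of modulus at most one satisfies
$$\max_{[1-\lambda,1]}|g|\ge|g(0)|^{c_1/\lambda}e^{-c_2/\lambda}\qquad\text{for all }\lambda\in(0,1].$$
Taking $g=F/2$ and $\lambda=1/L$ gives $\max_{[1-1/L,1]}|F|\ge2e^{-cL}$, where $c=c_1\ln2+c_2$.

By Markov's inequality for polynomials, $|F'|\le2m^2L\max|F|$ on this interval. Among $2m^2+1$ equally spaced points of the interval, including its endpoints, we can therefore find a $z$ with $|F(z)|\ge e^{-cL}$. Fixing the random choices gives a satisficing rule with $|\tau|\ge e^{-cL}$. If its tau is negative, negate all its scores. $\square$
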